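# Low-rank Bandits Need $r^{5/3}$ Samples per User, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank contextual bandit, users arrive at random, a learner recommends an item to each, and the mean rewards form an unknown bounded matrix of rank $r$. With $n$ users and $n$ items, the matrix has about $rn$ degrees of freedom. When the users fall into $r$ clusters, about $rn/\epsilon^2$ rounds are known to yield an $\epsilon$-optimal policy. The corresponding number for general rank-$r$ matrices has remained open.

We show that it is $\min\{n^2,r^{5/3}n\}/\epsilon^2$, up to logarithmic factors. More generally, with $m\le n$ users it is $\min\{mn,\ rn+r^{5/3}m^{2/3}n^{1/3}\}/\epsilon^2$. The lower bound holds for every adaptive learner. The upper bound is attained in polynomial time, with no assumption on incoherence, condition number or gaps.

As a consequence, the regret $\sqrt{rnT}$ suggested by counting parameters is unattainable. For $n\ge r^{5/3}$ and large $T$, every learner has worst-case regret $\Omega(r^{5/6}\sqrt{nT}/\log n)$.

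## 1 Introduction

Low-rank contextual bandits are a basic model of interactive collaborative filtering. There are $m$ users and $n$ items, and the learner wants a good item for each user. Without structure this takes about $mn/\epsilon^2$ noisy observations. If the reward matrix has rank $r$, it has only $O(r(m+n))$ parameters, and it is natural to guess that $r(m+n)/\epsilon^2$ observations suffice.

The guess is correct, up to logarithms, when *(a)* the matrix has only $r$ distinct rows (Lee et al., 2023), or *(b)* its rank, incoherence and condition number are all constants (Jedra et al., 2024). It is also the right rate for estimating a bounded matrix in root mean square (Koltchinskii et al., 2011). For learning a policy under a rank constraint alone, however, the best bound we know of scales as $(m+n)/\epsilon^{r+2}$ (Lee et al., 2023), and we know of no lower bound above the parameter count.

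Here is a heuristic reason to doubt the guess, for $m=n$. A user's best item can stand out by $\epsilon$ while the entries that carry information about it have size only $\epsilon/\sqrt r$. Then $\tau$ observations reveal each latent coordinate at signal-to-noise ratio $\rho=\tau\epsilon^2/r^2$. Comparing a user with an item takes three such noisy steps. The user is measured against some reference items, other users are measured against the same references, and the item is measured against those other users. Summing over the $r$ coordinates gives a ratio of $r\rho^3$, which reaches one at $\tau=r^{5/3}/\epsilon^2$.

**This paper** proves that this calculation gives the minimax rate.

1. For all $r\le m\le n$, we determine the sample complexity of finding an $\epsilon$-optimal policy up to logarithmic factors (Theorem 1).

2. We give a polynomial-time algorithm that attains the rate for every bounded matrix of rank at most $r$. It estimates entire rows in the maximum norm, with mean squared error $\epsilon^2$ over the users (Theorem 2).

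3. We prove the matching lower bound against adaptive learners of unlimited computational power (Theorem 3). It implies a regret lower bound that exceeds $\sqrt{r(m+n)T}$ by a power of $r$ (Corollary 4).

The main difficulty in the lower bound is that a learner can concentrate on any users and items it likes. We handle this by integrating by parts in the prior, which produces the three noisy steps as an explicit polynomial in the reward noise. Martingale arguments then bound this polynomial for every adaptive strategy.

## 2 Related Work

*Low-rank and clustered bandits:* Lee et al. (2023) prove the rate $\tilde\Theta(r(m+n)/\epsilon^2)$ for matrices with $r$ distinct rows, and Lu and Zhang (2026) study optimal regret for that class. Jain and Pal (2023) obtain $T^{2/3}$ regret for incoherent matrices and $\sqrt T$ regret at rank one. Baby and Pal (2024) treat higher rank under a separability assumption. Closest to our setting are Jedra et al. (2024), whose sample complexity has the optimal dependence on $m+n$ and $\epsilon$ but also depends on the rank, incoherence and condition number. Their optimality claim treats these three as constants, so it is consistent with our lower bound.

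*Completion without incoherence:* In noiseless completion, incoherence can be weakened by observing selected columns in full (Krishnamurthy and Singh, 2014). It can be replaced by sampling according to individual row and column leverage scores (Chen et al., 2015). Kelner et al. (2023) complete most rows and columns of an arbitrary low-rank matrix. Our algorithm also selects columns and works with both kinds of leverage score. The new issue is that a user has too few observations for the selected columns to be learned accurately.

*Techniques:* The exchangeability argument in Lemma 5 is that of Cohen et al. (2015). The reweighting scheme is Clarkson's (1995), and its validation uses Occam's razor (Blumer et al., 1987). The regression step is a ridge version of the classical instrumental-variable estimator. Nearly orthogonal vectors give lower bounds for misspecified linear models with *known* features (Du et al., 2020; Lattimore et al., 2020), whereas our instances are exactly low-rank with unknown features. Extending a martingale to an exact Gaussian, as in Lemma 9, is a known device; see Eldan and Lehec (2014).

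### 2.1 Organization

Section 3 states the results and Section 4 describes the algorithm. Appendices A and B prove the upper and lower bounds, and Appendix C lists the standard inequalities they use.

## 3 Main Results

Let $\mathcal M_r$ be the set of matrices in $[-1,1]^{m\times n}$ of rank at most $r$, where $1\le r\le\min\{m,n\}$ and $n\ge2$. The learner knows $r$ but not $M\in\mathcal M_r$. In round $t$, a user $i_t$ is drawn independently and uniformly from $[m]$. The learner sees $i_t$, chooses an item $j_t$, and observes
$$y_t=M_{i_tj_t}+\xi_t,$$
where the $\xi_t$ are independent $N(0,1)$ variables. We call this a *pull* of the entry $(i_t,j_t)$. After $T$ rounds the learner outputs a policy $\hat\pi:[m]\to[n]$, whose loss is
$$\mathcal L(\hat\pi)=\frac1m\sum_{i=1}^m\Big(\max_jM_{ij}-M_{i\hat\pi(i)}\Big).$$
The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

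**Definition (Sample complexity).** $T^*(m,n,r,\epsilon)$ is the least $T$ for which some learner achieves $\mathbb E\mathcal L(\hat\pi)\le\epsilon$ for every $M\in\mathcal M_r$.

Our main result is expressed through
$$\Psi:=\min\big\{mn,\ rn+r^{5/3}m^{2/3}n^{1/3}\big\}.$$

**Theorem 1.** *If $m\le n$ and $0<\epsilon\le1/20$, then*
$$\frac{c\,\Psi}{\epsilon^2\log^2n}\ \le\ T^*(m,n,r,\epsilon)\ \le\ \frac{C\,\Psi\log^5(n/\epsilon)}{\epsilon^2}.$$

The theorem combines Theorems 2 and 3 below. We make three comments.

**(A)** The term $r^{5/3}m^{2/3}n^{1/3}$ determines the rate when $n\le rm$ and $mn^2\ge r^5$. In particular, a square problem with $n\ge r^{5/3}$ needs $\tilde\Theta(r^{5/3}/\epsilon^2)$ samples per user.

**(B)** For square matrices, a rank constraint stops helping, up to logarithms, at $r=n^{3/5}$. At that point the matrix still has only $O(n^{8/5})$ degrees of freedom.

**(C)** Theorem 2 covers all shapes, and shows that $\tilde O(r^{5/3}(m+n)/\epsilon^2)$ rounds always suffice. Hence $5/3$ is the best exponent in any bound of this form. We do not determine the exact rate when $m\gg n$.

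### 3.1 Estimating Entire Rows

Define $\Psi_+:=r^{3/2}m+rn+r^{5/3}m^{2/3}n^{1/3}$.

**Theorem 2.** *Let $m,n$ be arbitrary, let $\epsilon,\delta\in(0,1/2]$, and put $\Lambda=\log(2mn/(\epsilon\delta))$. There is a polynomial-time algorithm that uses at most $C\Lambda^5\min\{mn,\Psi_+\}/\epsilon^2$ rounds and, for every $M\in\mathcal M_r$, returns with probability at least $1-\delta$ a matrix $\hat M$ such that*
$$\frac1m\sum_{i=1}^m\max_j|\hat M_{ij}-M_{ij}|^2\le\epsilon^2.$$

On this event, the policy that is greedy for $\hat M$ has loss at most $2\epsilon$. The loss never exceeds $2$, and $\min\{mn,\Psi_+\}\le2\Psi$ when $m\le n$. Running the algorithm with accuracy and failure probability both equal to $\epsilon/4$ therefore gives the upper bound in Theorem 1.

### 3.2 Necessity of the Exponent 5/3

**Theorem 3.** *Let $m\le n$ and $0<\epsilon\le1/20$. If $T\le c\,\Psi/(\epsilon^2\log^2n)$, then every learner has $\mathbb E\mathcal L(\hat\pi)>\epsilon$ for some $M\in\mathcal M_r$.*

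The theorem also bounds the regret, $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}(\max_jM_{i_tj}-M_{i_tj_t})$. Given any learner, draw $t$ uniformly from $[T]$, and let $\hat\pi(i)$ be the item it would choose if user $i$ arrived in round $t$. Then $\mathbb E\mathcal L(\hat\pi)=\mathrm{Reg}_T/T$. Taking the largest $\epsilon$ allowed by Theorem 3 gives the following.

**Corollary 4.** *If $m\le n$, every learner has*
$$\sup_{M\in\mathcal M_r}\mathrm{Reg}_T\ \ge\ c\min\Big\{T,\ \frac{\sqrt{\Psi T}}{\log n}\Big\}.$$
*For $m=n\ge r^{5/3}$ and $T\ge r^{5/3}n$, this is at least $c\,r^{5/6}\sqrt{nT}/\log n$.*

In the other direction, exploring by Theorem 2 and then committing gives regret $\tilde O(\Psi^{1/3}T^{2/3})$. So $\Psi$ is, up to logarithms, the horizon at which the minimax regret stops being linear. We do not prove a matching regret bound for longer horizons.

## 4 An Anchor Sampling Procedure

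The algorithm repeatedly draws a short list of *anchor* items and predicts all other items from them. Items that are predicted badly become more likely to be drawn as anchors.

If $\Psi_+>c_1mn/\Lambda$, for a small constant $c_1$, we instead pull every entry $C\Lambda/\epsilon^2$ times and average. This already meets the guarantee of Theorem 2. Assume from now on that $\Psi_+\le c_1mn/\Lambda$, and set
$$k=16r,\qquad \alpha=\frac{c_2\epsilon}{\sqrt\Lambda},\qquad \lambda=\frac{\alpha^2}{k},$$
$$\omega=\min\Big\{\sqrt k,\ \frac{mk}{4n},\ \Big(\frac{mk}{4n}\Big)^{1/3}\Big\},\qquad \nu=\omega\lambda,\qquad \tau=\frac k\nu .$$
Let $R$ be the least odd integer above $C_1\Lambda$. The constant $C_1$ and the constant $C_2$ below are large, and $c_2$ is then chosen small.

For a list $J\in[n]^k$, let $X\in\mathbb R^{m\times k}$ consist of the corresponding columns of $M$. We collect two kinds of data.

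- In a *reading*, every user pulls each position of the list $\lceil1/\nu\rceil$ times. The averages equal $X$ plus independent centered Gaussian entries of variance at most $\nu$.
- In a *scan*, every user pulls $\lceil\tau\rceil$ independent uniform items. Let $\tilde M_{ij}$ be $n/\lceil\tau\rceil$ times the sum of the rewards seen at $(i,j)$. Then $\tilde M$ is unbiased, its rows are independent, and its entries have variance at most $2n/\tau$.

> **Algorithm 1: Regression on the anchors $J$**
>
> **Step 1:** Take two readings $Z,Z'$ and set $B=Z^\top Z'/m+\lambda I$. If $B$ is singular, return zeros.
>
> **Step 2:** Repeat $R$ times with fresh data: take two readings $Y,Y'$ and a scan $\tilde M$, and compute the matrix $YB^{-1}Z^\top\tilde M/m$ and the diagonal of $YB^{-1}Y'^\top$. Let $\hat M$ and $\hat\ell$ be the entrywise medians of the results.
>
> **Output:** $\hat M$ and the error bars $b_i=\big(C_2\lambda\max\{\hat\ell_i+22k,0\}\big)^{1/2}$.

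The number $\hat\ell_i$ estimates the ridge leverage score of user $i$. The error bars allow the next algorithm to tell errors caused by an unusual user from errors caused by a missing anchor.

> **Algorithm 2: Estimating a low-rank reward matrix**
>
> **Step 1:** For each scale $\Delta\in\{\alpha,2\alpha,4\alpha,\dots\}\cap(0,1]$, form a validation set $\mathcal V_\Delta$ by including each entry independently with probability
> $$q_\Delta=\min\{1,\ 2kR\Lambda\Delta^2/(m\alpha^2)\}.$$
> Pull each of its entries $\lceil C_1\Lambda/\Delta^2\rceil$ times, and call the average $A^\Delta_{ij}$.
>
> **Step 2:** Give every item weight one. For $s=1,\dots,R$, draw $k$ anchors independently in proportion to the weights, and run Algorithm 1 to get $(\hat M^s,b^s)$. Item $j$ *fails* if $|\hat M^s_{ij}-A^\Delta_{ij}|>b^s_i+\Delta$ for some $\Delta$ and some $(i,j)\in\mathcal V_\Delta$. Double the weight of every item that fails.
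>
> **Output:** The entrywise median of $\hat M^1,\dots,\hat M^R$, clipped to $[-1,1]$.

## Appendix A. Proof of Theorem 2

The proof has three parts. Random anchors represent most of the item weight, and Algorithm 1 predicts every represented item well. Reweighting then makes the median correct on all validation entries. Finally, the output is determined by few anchors, so its accuracy extends to almost all other entries.

Here *w.h.p.* means with probability at least $1-e^{-10\Lambda}$. We use $O(1)$ such events for each iteration, scale and batch. Since $\Lambda\ge2$, and the exponent $10$ can be replaced by any constant, a union bound makes the total failure probability at most $\delta$.

**Covered items.** Say that $J$ *covers* item $j$ if $M_{\cdot j}=X\theta$ for some $\theta$ with $\|\theta\|_2\le1$. The next two lemmas are proved in Section A.1.

**Lemma 5.** *If $j$ and the $k$ anchors are independent draws from any one distribution on $[n]$, then $j$ is covered with probability at least $7/8$.*

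**Lemma 6.** *For every $J$, the output of Algorithm 1 satisfies the following w.h.p.: $\frac1m\sum_ib_i^2\le C\alpha^2$, and $|\hat M_{ij}-M_{ij}|\le b_i$ for all users $i$ and all covered items $j$.*

**Accuracy on the validation sets.** W.h.p., $|A^\Delta_{ij}-M_{ij}|\le\Delta$ on every $\mathcal V_\Delta$. When this holds, and the conclusion of Lemma 6 holds in every iteration, covered items never fail.

Let $\varphi_s$ be the fraction of the weight that is uncovered in iteration $s$. The final total weight is then at most $n\prod_s(1+\varphi_s)$. By Lemma 5, the product has expectation at most $(9/8)^R$. By Markov's inequality, w.h.p.
$$n\prod_s(1+\varphi_s)\le ne^{10\Lambda}(9/8)^R<2^{R/2}.$$
So every item fails in fewer than $R/2$ iterations. With $b_i=\max_sb_i^s$, the output $\hat M$ therefore satisfies
$$|\hat M_{ij}-M_{ij}|\le b_i+2\Delta\qquad\text{for all }(i,j)\in\mathcal V_\Delta. \tag{1}$$

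**Accuracy elsewhere.** For every $s$ and every $J\in[n]^k$, draw an independent output of Algorithm 1 in advance. Let Algorithm 2 look up the outputs it needs, which does not change its distribution. This table is independent of the validation sets. Given the table, there are at most $n^{kR}\le e^{kR\Lambda}$ possible pairs $(\hat M,b)$.

Fix such a pair and a scale $\Delta$. If the inequality in (1) fails at more than $m\alpha^2/\Delta^2$ entries of $[m]\times[n]$, then $\mathcal V_\Delta$ misses all of them with probability at most $e^{-2kR\Lambda}$. By a union bound, w.h.p. every pair satisfying (1) violates that inequality at no more than $m\alpha^2/\Delta^2$ entries.

Let $d_i=\max\{0,\max_j|\hat M_{ij}-M_{ij}|-b_i\}$. Since $d_i\le2$,
$$d_i^2\le4\alpha^2+\sum_\Delta16\Delta^2\,\mathbf 1\{d_i>2\Delta\}.$$
Each scale contributes at most $16\alpha^2$ to the average of $d_i^2$. Also $\frac1m\sum_ib_i^2\le CR\alpha^2$. The mean squared row error is thus at most $C\alpha^2(\Lambda+\log(1/\alpha))$, which is at most $\epsilon^2$ for small $c_2$.

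**Number of rounds.** The definitions give
$$\tau=\frac{k^2}{\omega\alpha^2}\ge\frac{\max\{k^{3/2},\,kn/m\}}{\alpha^2},\qquad \frac{mk^2}{\omega}\le C\Psi_+.$$
W.h.p. each user has at most $2nq_\Delta+C\Lambda$ entries in $\mathcal V_\Delta$, and these cost at most $C\Lambda^3\tau$ pulls. There are at most $C\Lambda$ scales. Step 2 costs at most $CR^2\tau$ pulls per user.

The pulls form $R+1$ batches, each fixed before it begins. A batch with at most $p\ge\Lambda$ pulls per user finishes within $Cmp$ rounds w.h.p., by Chernoff's bound; surplus arrivals are ignored. The total is at most $C\Lambda^4m\tau\le C\Lambda^5\Psi_+/\epsilon^2$ rounds, and we halt if this budget runs out. All computations take polynomial time. This proves Theorem 2. ∎

### A.1 Proof of Technical Lemmas

#### A.1.1 Proof of Lemma 5

Let $W$ be the matrix of the $k+1$ sampled columns, with column $0$ equal to $M_{\cdot j}$. Let $P$ be the orthogonal projection onto its row space, and put $p=P_{00}$. By exchangeability, $\mathbb Ep\le r/(k+1)$, so $\mathbb P(p>1/2)\le1/8$.

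Suppose $p\le1/2$. The identity $W=WP$ gives $M_{\cdot j}=X\theta$ with $\theta_l=P_{l0}/(1-p)$. Moreover $\|\theta\|_2^2=(p-p^2)/(1-p)^2\le1$. ∎

#### A.1.2 Proof of Lemma 6

The choice of $\omega$ and the assumption $\Psi_+\le c_1mn/\Lambda$ imply
$$\omega(1+\omega)^2\le\frac{mk}{n},\qquad \frac{\omega(1+\omega)k\Lambda}{m}\le\frac{k^2\Lambda}{n\omega}\le Cc_1. \tag{2}$$
Let $x_i^\top$ be the $i$-th row of $X$, and define
$$\Sigma=X^\top X/m+\lambda I,\qquad \ell_i=x_i^\top\Sigma^{-1}x_i.$$
Note that $\frac1m\sum_i\ell_i\le k$.

*The matrix $B$.* Write $Z=X+E$ and $Z'=X+E'$. Since $\|\Sigma^{-1/2}X^\top\|\le\sqrt m$, Fact 1 and (2) give the following w.h.p., for small $c_1$:
$$\begin{aligned}
\tfrac1m\|\Sigma^{-1/2}X^\top E\|,\ \tfrac1m\|\Sigma^{-1/2}X^\top E'\|&\le C\sqrt{\nu k\Lambda/m}\le\sqrt\lambda/9,\\
\tfrac1m\|E\|^2&\le C\nu(1+k\Lambda/m)\le C(1+\omega)\lambda,\\
\tfrac1m\|E^\top E'\|&\le\tfrac Cm\|E\|\sqrt{\nu k\Lambda}\le\lambda/9 .
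\end{aligned}$$
Condition on readings $Z,Z'$ with these properties. We have $B-\Sigma=(X^\top E'+E^\top X+E^\top E')/m$, so $\|\Sigma^{-1/2}B\Sigma^{-1/2}-I\|\le1/3$. Consequently,
$$\|\Sigma^{1/2}B^{-1}\Sigma^{1/2}-I\|\le\tfrac12,\qquad Z^\top Z/m\preceq C(1+\omega)\Sigma. \tag{3}$$

*Bias.* Let $M_{\cdot j}=X\theta$ with $\|\theta\|_2\le1$. One repetition of Step 2 predicts $Y_{i\cdot}\hat\theta$, where $\hat\theta=B^{-1}Z^\top\tilde M_{\cdot j}/m$. The mean $\bar\theta$ of $\hat\theta$ satisfies
$$\bar\theta-\theta=-B^{-1}(Z^\top E'/m+\lambda I)\theta.$$
Hence $\|\Sigma^{1/2}(\bar\theta-\theta)\|_2\le\frac32(\frac19+\frac19+1)\sqrt\lambda\le2\sqrt\lambda$. It follows that $\|\bar\theta\|_2\le3$ and $|x_i^\top\bar\theta-M_{ij}|\le2\sqrt{\lambda\ell_i}$.

*Variance.* By (2), $n/(\tau m)=n\omega\lambda/(km)\le\lambda/(1+\omega)^2$. Together with (3), this gives
$$\mathrm{Cov}(\hat\theta)\preceq\frac{2n}{\tau m^2}B^{-1}Z^\top ZB^{-\top}\preceq\frac{C\lambda}{1+\omega}\Sigma^{-1}.$$
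Since $Y$ is independent of $\hat\theta$,
$$\begin{aligned}
\mathrm{Var}(Y_{i\cdot}\hat\theta)&\le\nu\|\bar\theta\|_2^2+x_i^\top\mathrm{Cov}(\hat\theta)x_i+\nu\,\mathrm{tr}\,\mathrm{Cov}(\hat\theta)\\
&\le9\omega\lambda+\frac{C\lambda(\ell_i+\omega k)}{1+\omega}\le C\lambda(\ell_i+k).
\end{aligned}$$
By Fact 2 and a union bound, w.h.p.
$$|\hat M_{ij}-M_{ij}|^2\le C\lambda(\ell_i+k)\qquad\text{for all $i$ and all covered $j$.} \tag{4}$$

*Error bars.* By (3), the statistic $Y_{i\cdot}B^{-1}(Y'_{i\cdot})^\top$ has mean $x_i^\top B^{-1}x_i\in[\ell_i/2,3\ell_i/2]$. Its variance is at most
$$\nu\|B^{-1}x_i\|_2^2+\nu\|B^{-\top}x_i\|_2^2+\nu^2\|B^{-1}\|_F^2\le\tfrac94(2\omega\ell_i+\omega^2k).$$
As $\omega\le\sqrt k$, twice its standard deviation is at most $\sqrt{18k\ell_i}+3k\le\ell_i/4+21k$. By Fact 2, w.h.p. every $i$ satisfies
$$(\ell_i+k)/4\le\hat\ell_i+22k\le2\ell_i+43k.$$
The left inequality and (4) give $|\hat M_{ij}-M_{ij}|\le b_i$ for large $C_2$. The right inequality gives $\frac1m\sum_ib_i^2\le45C_2\alpha^2$. ∎

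## Appendix B. Proof of Theorem 3

We hide a matching between users and items by giving each user the latent vector of its best item. To show that the matching cannot be found, we lower the correlation within one matched pair from $1$ to $0$ and bound the effect on the learner. A second, independent low-rank component keeps the learner from measuring any single direction of that user's vector accurately.

The notation here is independent of Section 4 and Appendix A. Set $\Delta=16\epsilon\le4/5$.

**The counting bound.** We begin with the standard argument for the term $rn$ (cf. Lee et al., 2023). Split the users into $r$ groups of size at most $2m/r$. Give each group an independent uniform item of mean $\Delta$, and let all other entries be zero.

Fix one group and the items of the other groups. Let $\mathbb P_0$ be the law when this group's rows are zero, and let $N_j$ count its pulls of item $j$. By Pinsker's inequality, the law when its item is $j$ is within total variation distance $\frac\Delta2\sqrt{\mathbb E_0N_j}$ of $\mathbb P_0$. Also $\sum_j\mathbb E_0N_j\le2T/r$. The expected fraction of the group that is assigned the right item is therefore at most
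$$\frac1n+\frac\Delta2\sqrt{\frac{2T}{rn}}.$$
For $T\le rn/(8\Delta^2)$ this is at most $3/4$, so the expected loss is at least $\Delta/4>\epsilon$.

Now put $d=\lfloor r/2\rfloor$ and $m_0=\lfloor m/2\rfloor$. Let $c_0$ be a small constant, and let $C_0$ be large in terms of $c_0$. If $d<C_0\log^3n$ or $n>m_0d$, then $\Psi\le Crn\log^2n$, and the counting bound proves the theorem. We may thus assume
$$d\ge C_0\log^3n,\qquad 2m_0\le n\le m_0d.$$
Since $d\le n$, this makes $n$ larger than any prescribed constant. Define
$$\beta=\frac\Delta d,\qquad\gamma=\frac{\Delta}{\log n},\qquad\rho=\frac{c_0}{\log^2n}\min\Big\{\frac n{d^2},\Big(\frac n{m_0d}\Big)^{1/3}\Big\},\qquad\tau=\frac\rho{\beta^2}.$$
These satisfy
$$n^{-2}\le\rho\le\frac{c_0}{\log^2n},\qquad\frac{d^2\rho}{n}\le c_0,\qquad\frac{m_0d\rho^3}{n}\le\frac{c_0^3}{\log^6n}. \tag{5}$$

**The hard instances.** Let $k=\lfloor d/(100\log n)\rfloor$. Fix a matrix $F\in\mathbb R^{n\times d}$, with rows $\phi_b^\top$, such that
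$$\tfrac12\|x\|_2\le\|F^\top x\|_2\le2\|x\|_2\qquad\text{for all $k$-sparse }x\in\mathbb R^n. \tag{6}$$
By Fact 1 and a union bound over supports, a matrix with independent $N(0,1/d)$ entries has this property with positive probability.

Only the users in $[m_0]$ are *active*, and the remaining rows are zero. Draw a uniform injection $\sigma:[m_0]\to[n]$ and independent vectors $v_b,z_a\sim N(0,I_d)$. For active $a$, set
$$u_a=v_{\sigma(a)},\qquad M_{ab}=\beta\langle u_a,v_b\rangle+\gamma\langle z_a,\phi_b\rangle. \tag{7}$$
This matrix has rank at most $2d\le r$.

With probability at least $1-1/n$, every $\langle v_b,v_{b'}\rangle$ is within $C\sqrt{d\log n}$ of its mean, and every $|\langle z_a,\phi_b\rangle|$ is at most $C\sqrt{\log n}$. In that case
$$\big|M_{ab}-\Delta\mathbf 1\{b=\sigma(a)\}\big|\le\Delta/4\qquad\text{for all active $a$ and all $b$.} \tag{8}$$
Then $M\in\mathcal M_r$, and a wrong item costs an active user at least $\Delta/2$.

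**Proposition 7.** *Fix any arrival sequence in which each active user appears at most $\tau$ times. Under (7), every learner has $\mathbb P(\hat\pi(i)\ne\sigma(i))\ge1/2$ for every active user $i$.*

**Concluding the theorem.** We have $m\tau\ge c\Psi/(\epsilon^2\log^2n)$ and $\tau\ge c_0C_0\log n$. If $T\le m\tau/2$, Chernoff's bound shows that the arrival sequence satisfies the hypothesis of Proposition 7 with probability at least $1-1/n$. Hence
$$\mathbb E\big[\mathcal L(\hat\pi)\,\mathbf 1\{(8)\text{ holds}\}\big]\ge\frac{m_0}m\cdot\frac\Delta2\Big(\frac12-\frac2n\Big)>\frac\Delta{16}=\epsilon.$$
Some $M\in\mathcal M_r$ therefore has expected loss above $\epsilon$. This proves Theorem 3. ∎

### B.1 Proof of Proposition 7

Inactive users produce pure noise, which the learner can simulate, so we discard their rounds. The *transcript* consists of the learner's random coins and the rewards. Fix $i$ and condition on $(\sigma(a))_{a\ne i}$. Then $\sigma(i)$ is uniform over the remaining *free* items, of which there are more than $n/2$.

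**Reduction to one test per item.** Let $N_{ab}$ count the pulls of $(a,b)$, and put $w_{ab}=\beta^2N_{ab}$. A dot denotes summation over an index, so $w_{a\cdot}\le\rho$. For a free item $j$, let $f_j$ be the indicator that $\hat\pi(i)\ne j$ and that
$$w_{ij}\le\frac{64\rho}n,\qquad\sum_{a\ne i}w_{aj}\big(w_{a\cdot}+w_{\cdot\sigma(a)}\big)\le\frac{64m_0\rho^2}n,\qquad\sum_{a\ne i}w_{aj}w_{i\sigma(a)}\le\frac{64\rho^2}n. \tag{9}$$
Summed over $j$, the three left sides are at most $\rho$, $2m_0\rho^2$ and $\rho^2$. So for every transcript, at most $n/16+1$ free items have $f_j=0$. The average of $f_j$ over the free items is therefore at least $3/4$.

For $s\in[0,1]$, let $\mathbb P_{j,s}$ be the law obtained by replacing $u_i$ in (7) with
$$u_i=sv_j+\sqrt{1-s^2}\,u',$$
where $u'$ is an independent standard Gaussian vector. Then $\mathbb P_{j,1}$ is the true law given $\sigma(i)=j$, while $\mathbb P_{j,0}$ does not depend on $j$. It suffices to prove, for every free $j$, that
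$$|\mathbb P_{j,1}(f_j=1)-\mathbb P_{j,0}(f_j=1)|\le1/4. \tag{10}$$
Fix $j$ and write $f=f_j$.

**Removing the direct pulls.** Let $\mathbb E_s$ denote expectation in the experiment that agrees with $\mathbb P_{j,s}$, except that pulls of $(i,j)$ return pure noise. By (9), $f$ depends on at most the first $64\tau/n$ rewards of this entry. Condition on $M$ and compare the laws of those rewards by Pinsker's inequality. This gives
$$|\mathbb P_{j,s}(f=1)-\mathbb E_sf|\le4\sqrt{\tau/n}\;\mathbb E_s|M_{ij}|\le C\Delta\sqrt{\tau/n}=Cd\sqrt{\rho/n}\le C\sqrt{c_0}. \tag{11}$$

**Integrating by parts.** Relative to the experiment in which all rewards are pure noise, the modified experiment has likelihood
$$L=\exp\sum_{t:(i_t,j_t)\ne(i,j)}\Big(y_tM_{i_tj_t}-\tfrac12M_{i_tj_t}^2\Big).$$
Fix the transcript, and regard $L$ as a function of formally separate variables $u_a,v_b,z_a$. It is smooth and bounded, and its derivatives have polynomial growth. Define $\Xi_{ij}=0$ and, for every other entry,
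$$\Xi_{ab}=\beta\sum_{t:(i_t,j_t)=(a,b)}(y_t-M_{ab}).$$
Then
$$\nabla_{u_a}\log L=\sum_b\Xi_{ab}v_b,\qquad\nabla_{v_b}\log L=\sum_a\Xi_{ab}u_a.$$
For $(a,b)\ne(i,j)$ we also have $\nabla_{u_a}\Xi_{ab}=-w_{ab}v_b$ and $\nabla_{v_b}\Xi_{ab}=-w_{ab}u_a$.

Put $g=\sum_b\Xi_{ib}v_b$, and let $\mathsf E_s$ denote expectation over the latent variables alone. The first identity of Fact 4 gives
$$\frac{\mathrm d}{\mathrm ds}\mathsf E_sL=\sum_{l=1}^d\mathsf E_s\frac{\partial^2L}{\partial u_{il}\,\partial v_{jl}}=\sum_{a\ne i}\mathsf E_s\big[L\,\Xi_{aj}\langle g,u_a\rangle\big].$$
For $a\ne i$, the vector $u_a$ equals $v_{\sigma(a)}$ and is independent of the other latent variables. By the second identity of Fact 4, the $a$-th summand equals
$$\mathsf E_s\big[(\mathrm{div}_{u_a}+\mathrm{div}_{v_{\sigma(a)}})(L\,\Xi_{aj}\,g)\big].$$
Since $\sigma(a)\ne j$, the two divergences are
$$\mathrm{div}_{u_a}(L\,\Xi_{aj}\,g)=L\Big(\Xi_{aj}\sum_b\Xi_{ab}\langle g,v_b\rangle-w_{aj}\langle g,v_j\rangle\Big),$$
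$$\mathrm{div}_{v_{\sigma(a)}}(L\,\Xi_{aj}\,g)=L\,\Xi_{aj}\Big(\sum_{a'}\Xi_{a'\sigma(a)}\langle g,u_{a'}\rangle+d\,\Xi_{i\sigma(a)}-w_{i\sigma(a)}\langle u_i,v_{\sigma(a)}\rangle\Big).$$

Multiply by $f$ and integrate over $s$ and over transcripts. Separating the term $a'=i$, we obtain
$$\mathbb E_1f-\mathbb E_0f=\int_0^1\mathbb E_s\big[f\,(S_1+S_2-S_3)\big]\,\mathrm ds, \tag{12}$$
where
$$S_1=\langle g,H\rangle,\qquad H=\sum_{a\ne i}\Big(\Xi_{aj}\sum_b\Xi_{ab}v_b-w_{aj}v_j+\Xi_{aj}\sum_{a'\ne i}\Xi_{a'\sigma(a)}u_{a'}\Big),$$
$$S_2=\big(d+\langle g,u_i\rangle\big)\sum_{a\ne i}\Xi_{aj}\Xi_{i\sigma(a)},\qquad S_3=\sum_{a\ne i}\Xi_{aj}w_{i\sigma(a)}\langle u_i,v_{\sigma(a)}\rangle.$$
Under $\mathbb E_s$, each $\Xi_{ab}$ other than $\Xi_{ij}$ is $\beta$ times the sum of the noise variables at that entry. All the integrands are thus bounded by polynomials in the absolute values of finitely many Gaussian variables, which justifies Fubini's theorem.

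**Concentration properties.** We need two lemmas, proved in Section B.2. The first controls quadratic forms in adaptively collected noise.

**Lemma 8.** *In some filtration, let $e_t$ be a predictable element of a set of size at most $n^2$, and let $\xi_t$ be standard normal given the past. Put*
$$\Xi_e=\beta\sum_t\xi_t\mathbf 1\{e_t=e\},\qquad w_e=\beta^2\sum_t\mathbf 1\{e_t=e\},$$
*and suppose $\sum_ew_e\le n$. For coefficients $\Gamma_{ee'}\in[-1,1]$ known at time zero, let*
$$Q=\sum_{e,e'}\Gamma_{ee'}\Xi_e\Xi_{e'}-\sum_e\Gamma_{ee}w_e,\qquad W=\sum_{e,e'}\Gamma_{ee'}^2w_ew_{e'}.$$
*Then for every $B\ge n^{-5}$, conditionally on time zero, $\mathbb E[Q^2\mathbf 1\{W\le B\}]\le CB\log n$.*

The second lemma is where the component $\gamma\langle z_i,\phi_b\rangle$ is used. It lets us replace $g$ by an isotropic Gaussian vector that can be treated as known in advance. Let $V$ have rows $v_b^\top$, let $\chi$ be the largest operator norm of a submatrix formed by $k$ rows of $V$, and set
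$$\bar\rho=\beta^2\chi^2\big(4/\gamma^2+25\tau/k\big).$$
Let $\mathcal F_t$ be generated by all latent variables *except* $z_i$, the learner's coins, and the first $t$ rewards.

**Lemma 9.** *In the modified experiment there is a random vector $G$, on an enlarged probability space, such that:*

1. $\mathbb E_s[G\mid\mathcal F_T]=\mathbb E_s[g\mid\mathcal F_T]$;
2. *given $\mathcal F_0$, the vector $G$ has law $N(0,\bar\rho I_d)$;*
3. *if $i_t\ne i$, then $\xi_t$ is standard normal given $\mathcal F_{t-1}$ and $G$.*

**Bounding $S_1$.** The vector $H$ does not involve the noise in row $i$, so $f$ and $H$ are both $\mathcal F_T$-measurable. By property 1,
$$\mathbb E_s[fS_1]=\mathbb E_s[f\langle G,H\rangle].$$
Let $\kappa=\max_b|\langle G,v_b\rangle|$, and recall that $u_{a'}=v_{\sigma(a')}$ for $a'\ne i$. Then $\langle G,H\rangle/(2\kappa)$ has the form of $Q$ in Lemma 8. Its coefficients are supported on the pairs $((a,j),(a,b))$ and $((a,j),(a',\sigma(a)))$. So its value of $W$ is at most the middle sum in (9).

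By property 3, Lemma 8 applies to the rounds of the users other than $i$, in the filtration generated by $\mathcal F_t$ and $G$. Hence
$$|\mathbb E_s[fS_1]|^2\le C\,\frac{m_0\rho^2}n\,\log n\cdot\mathbb E_s\kappa^2 .$$
Fact 1 and a union bound give $\mathbb E_s\chi^4\le Cd^2$. Since $\|v_b\|_2\le\chi$, property 2 yields
$$\mathbb E_s\kappa^2\le C\log n\cdot\mathbb E_s[\bar\rho\chi^2]\le C(\log^3n+d\rho\log^2n).$$
Using (5), we conclude that
$$|\mathbb E_s[fS_1]|^2\le C\,\frac{m_0}n\big(\rho^2\log^4n+d\rho^3\log^3n\big)\le Cc_0^2. \tag{13}$$

**Bounding $S_2$ and $S_3$.** Here we use the filtration in which all latent variables are known at time zero. Let $D=\max_{b\ne j}|\langle u_i,v_b\rangle|$, so that $\mathbb E_sD^2\le Cd\log n$.

The martingale $\langle g,u_i\rangle$ has second moment at most $\rho\,\mathbb E_sD^2\le Cd^2$. Apply Lemma 8 to the sum in $S_2$, using the last condition in (9). By Cauchy–Schwarz,
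$$\mathbb E_s|fS_2|\le Cd\rho\sqrt{(\log n)/n}.$$

Next let $\mathcal R=\max_{a\ne i}\Xi_{aj}^2/(w_{aj}+\rho/n)$. Fact 3 gives $\mathbb E_s\mathcal R\le C\log n$. When $f=1$,
$$|S_3|\le D\sqrt\rho\,\Big(\sum_{a\ne i}w_{i\sigma(a)}\Xi_{aj}^2\Big)^{1/2}\le D\sqrt\rho\,\sqrt{65\mathcal R\rho^2/n}.$$
Thus $\mathbb E_s|fS_3|\le Cd\rho\sqrt{(\log n)/n}$ as well. By (5), both bounds are at most $Cc_0$.

Together with (11), (12) and (13), these bounds show that the left side of (10) is at most $C\sqrt{c_0}$. Choosing $c_0$ small proves the proposition. ∎

### B.2 Proof of Technical Lemmas

#### B.2.1 Proof of Lemma 8

Symmetrizing $\Gamma$ preserves $Q$ and does not increase $W$, so assume that $\Gamma$ is symmetric. Stop just before the first round that would make $W$ exceed $B$. This decision is predictable, and it changes nothing on the event $\{W\le B\}$. It suffices to bound $\mathbb EQ^2$ for the stopped process.

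Let $Y_e(t)=\sum_{e'}\Gamma_{ee'}\Xi_{e'}(t)$. This martingale has predictable variance $h_e(t)=\sum_{e'}\Gamma_{ee'}^2w_{e'}(t)\le n$. By Fact 3, the variable
$$\mathcal R=\max_{e,t}\frac{Y_e(t)^2}{h_e(t)+B/n}$$
has expectation at most $C\log n$.

The increment of $Q$ in round $t$ is
$$2\beta\xi_tY_{e_t}(t-1)+\beta^2\Gamma_{e_te_t}(\xi_t^2-1).$$
These increments are martingale differences. Their conditional variances sum to
$$\sum_t\big(4\beta^2Y_{e_t}(t-1)^2+2\beta^4\Gamma_{e_te_t}^2\big)\le4\mathcal R\sum_ew_e\Big(h_e+\frac Bn\Big)+2W\le(8\mathcal R+2)B,$$
where $h_e$ denotes the final value. Taking expectations proves the lemma. ∎

#### B.2.2 Proof of Lemma 9

List the items other than $j$ pulled by user $i$, in order and with repetitions, as $b_1,\dots,b_p$, where $p\le\tau$. Let $V_*$ and $F_*$ have rows $v_{b_l}^\top$ and $\phi_{b_l}^\top$. Let $y_*$ and $\xi_*$ collect the corresponding rewards and noise variables. Then
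$$g=\beta V_*^\top\xi_*,\qquad\zeta:=y_*-\beta V_*u_i=\gamma F_*z_i+\xi_*.$$
Let $K=I+\gamma^2F_*F_*^\top$, and write $K=AA^\top$ for its lower-triangular Cholesky factorization.

*A martingale representation.* Each choice of item is determined by the past, so it contributes no factor depending on $z_i$ to the likelihood. At every time, the conditional law of $z_i$ is therefore the usual Gaussian posterior for a fixed design.

This has two consequences. First, $\mathbb E_s[\xi_*\mid\mathcal F_T]=K^{-1}\zeta$. Second, the coordinates of $\eta=A^{-1}\zeta$ are the standardized one-step prediction errors, so each is standard normal given the past. Let $x_l^\top$ be the $l$-th row of $\beta A^{-1}V_*$. It depends only on $V$ and $b_1,\dots,b_l$, and is thus predictable. We have
$$\mathbb E_s[g\mid\mathcal F_T]=\sum_lx_l\eta_l,\qquad\sum_lx_lx_l^\top=\beta^2V_*^\top K^{-1}V_*.$$

*A uniform bound on the variance.* We claim that $\beta^2V_*^\top K^{-1}V_*\preceq\bar\rho I$ for every such list. Given $h\in\mathbb R^p$, define $\bar h\in\mathbb R^n$ by $\bar h_b=\sum_{l:b_l=b}h_l$. Then $V_*^\top h=V^\top\bar h$ and
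$$h^\top Kh\ge\|\bar h\|_1^2/\tau+\gamma^2\|F^\top\bar h\|_2^2.$$
Split $\bar h$ into blocks $\bar h^{(0)},\bar h^{(1)},\dots$ of $k$ coordinates each, in decreasing order of magnitude. Each coordinate of a block is at most the average magnitude in the preceding block, so $\sum_{q\ge1}\|\bar h^{(q)}\|_2\le\|\bar h\|_1/\sqrt k$. By (6),
$$\|\bar h^{(0)}\|_2\le2\|F^\top\bar h\|_2+4\|\bar h\|_1/\sqrt k.$$
Therefore
$$\beta\|V_*^\top h\|_2\le\beta\chi\big(2\|F^\top\bar h\|_2+5\|\bar h\|_1/\sqrt k\big)\le\sqrt{\bar\rho\;h^\top Kh}.$$
This says that $\|\beta V_*^\top K^{-1/2}\|^2\le\bar\rho$, which is the claim.

*Completion to a Gaussian.* Let $\bar g_t$ and $\mathcal I_t$ be the sums of $x_l\eta_l$ and of $x_lx_l^\top$ over the listed pulls up to round $t$. With an independent standard Gaussian vector $\eta'$, set
$$G=\bar g_T+(\bar\rho I-\mathcal I_T)^{1/2}\eta'.$$
Property 1 is immediate. For each $\theta\in\mathbb R^d$, conditionally on $\mathcal F_0$, the process
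$$\exp\big(\langle\theta,\bar g_t\rangle+\tfrac12\theta^\top(\bar\rho I-\mathcal I_t)\theta\big)$$
is a martingale with final value $\mathbb E_s[e^{\langle\theta,G\rangle}\mid\mathcal F_T]$. Hence, given $\mathcal F_t$, the vector $G$ has law $N(\bar g_t,\bar\rho I-\mathcal I_t)$. Taking $t=0$ gives property 2.

If $i_t\ne i$, this conditional law is the same at times $t-1$ and $t$. Since $\xi_t$ is then $\mathcal F_t$-measurable, $G$ and $\xi_t$ are conditionally independent given $\mathcal F_{t-1}$. This gives property 3. ∎

## Appendix C. Standard Inequalities

**Fact 1** (Gaussian matrices; see Vershynin, 2012). *With probability at least $1-2e^{-x^2/2}$, all singular values of a $d\times k$ standard Gaussian matrix, $k\le d$, lie within $\sqrt k+x$ of $\sqrt d$. If $E\in\mathbb R^{m\times k}$ has independent centered Gaussian entries of a common variance at most $\nu$, and $A\in\mathbb R^{p\times m}$ is fixed, then $\|AE\|\le C\|A\|\sqrt{\nu(p+k+x)}$ with probability at least $1-e^{-x}$.*

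The second statement follows from the first by rotation invariance.

**Fact 2** (Medians). *The median of $R$ independent copies of a random variable lies within two standard deviations of its mean with probability at least $1-e^{-R/8}$.*

This follows from the inequalities of Chebyshev and Hoeffding.

**Fact 3** (Self-normalized bound; Abbasi-Yadkori et al., 2011, Theorem 1). *Let $Y_t=\sum_{l\le t}a_l\xi_l$ and $h_t=\sum_{l\le t}a_l^2$, where $a_l$ is predictable and $\xi_l$ is conditionally standard normal. For $\lambda,x>0$, with probability at least $1-e^{-x}$,*
$$\frac{Y_t^2}{h_t+\lambda}\le\log(1+h_t/\lambda)+2x\qquad\text{for all }t.$$
*Consequently, for $N$ such martingales with $h_t\le\bar h$, the largest of these ratios has expectation at most $\log(1+\bar h/\lambda)+2\log N+2$.*

**Fact 4** (Gaussian identities; Price, 1958; Stein, 1981). *Let $x$ be a centered Gaussian vector with possibly singular covariance $\Sigma(s)$, affine in $s$. If $\varphi$ is smooth, and it and its derivatives have polynomial growth, then*
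$$\frac{\mathrm d}{\mathrm ds}\mathbb E\varphi(x)=\frac12\sum_{p,q}\Sigma'_{pq}(s)\,\mathbb E\,\partial_p\partial_q\varphi(x),\qquad\mathbb E[x_p\varphi(x)]=\sum_q\Sigma_{pq}(s)\,\mathbb E\,\partial_q\varphi(x).$$

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- D. Baby and S. Pal. Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843, 2024.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
- Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. *JMLR*, 2015.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
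- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.
- P. Jain and S. Pal. Online low rank matrix completion. *ICLR*, 2023. arXiv:2209.03997.
- Y. Jedra, W. Réveillard, S. Stojanovic and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*, 2024. arXiv:2402.15739.
- J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023. arXiv:2308.03661.
- V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 2011.
- A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.
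- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.
- C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory*, 1958.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 2012.
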